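# Learning Stochastic Dynamics Without Assuming a Smooth Equation

Claude

*Autonomous unpublished manuscript*

## Summary

The deterministic part of the data-driven differential equation of a random curve $X$ is the regression $f(t,x)=E\{X'(t)\mid X(t)=x\}$. We ask whether $f$ must be assumed smooth in order to be learned. Suppose that the velocity is bounded and Hölder continuous of order $\gamma\le 1$, that level and velocity have a bounded joint density, and that the density of the level is bounded below on the interval of interest. These conditions force $f$ to have smoothness $\gamma/(2+2\gamma)$ in $x$, in mean square over time and level. For $n$ fully observed curves, the minimax integrated squared error is of order $n^{-\gamma/(1+2\gamma)}$. A statistic with no tuning parameter estimates the time-averaged coefficient of determination at rate $n^{-\gamma/(1+\gamma)}$, and this exponent is optimal. On this scale, bounded acceleration is therefore the exact threshold for root-$n$ estimation. At the threshold the estimator is asymptotically normal and as accurate, to first order, as the average of the true squared residuals.

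*Some key words:* Coefficient of determination; Difference-based estimator; Empirical dynamics; Functional data; Minimax rate; Velocity averaging.

## 1. Introduction

A sample of growth curves shows how velocity depends on age and current size, even when no mechanistic model is available. Müller & Yao (2010) described this dependence by a linear equation with a random forcing term. Verzelen et al. (2012) introduced the nonlinear version

$$X'(t)=f\{t,X(t)\}+Z(t),\qquad E\{Z(t)\mid X(t)\}=0, \tag{1}$$

together with a coefficient of determination that compares $f$ with the drift $Z$. Equation (1) holds for every differentiable process with integrable derivative. Their convergence rates, however, require $f(t,\cdot)$ and the density of $X(t)$ to be twice differentiable. Recent minimax results for equations without drift also start from a smoothness class for the unknown field (Schötz, 2026; Yi et al., 2026).

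In ordinary regression some such restriction is unavoidable. Without it there is no convergence rate for the regression function (Györfi et al., 2002, Ch. 3) or for the residual variance (Devroye et al., 2003). Root-$n$ estimation of a nonparametric coefficient of determination relies on smoothness (Doksum & Samarov, 1995). For a scalar covariate, the critical smoothness for the residual variance and related quadratic functionals is $1/4$ (Bickel & Ritov, 1988; Shen et al., 2020). Aronow & Lopatto (2026) and Dobriban et al. (2026) allow rough design densities, but retain a Hölder condition on the regression function.

We show that for (1) the restriction can be dropped. The regressions at different times are generated by the same moving subjects. If subjects at the same level have a spread of velocities, their curves cross, and fine structure in $f$ cannot persist. Under the conditions in § 4·1, none of which asks for continuity of $f$ or of a density, we find the minimax rate for $f$ and the minimax exponent for the time-averaged coefficient of determination. With bounded acceleration, the integrated squared error for $f$ is of order $n^{-1/3}$, and the coefficient is estimable at rate $n^{-1/2}$. Under any Hölder condition of order below one on the velocity, the latter rate is unattainable.

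The analytic mechanism is known in kinetic theory as velocity averaging (Golse et al., 1988). For bounded acceleration, the joint density of level and velocity solves a Vlasov equation, and the gain of a quarter of a derivative is due to DiPerna & Lions (1989). Jabin & Vega (2004) and Golse & Perthame (2013) gave arguments in physical space, the latter based on pairwise interactions, and De Lellis & Westdickenberg (2003) studied the optimality of averaging lemmas. We give a proof along pairs of trajectories that also applies when no acceleration exists. Our main contribution is the statistical theory, which to our knowledge is new.

The data are independent copies $X_1,\ldots,X_n$ of $X$ on $[0,1]$, observed in full. Corollary 1 treats curves reconstructed from $N$ noisy measurements each.

## 2. Crossings and the regularity of the equation

Let $g(t,\cdot)$ be the density of $X(t)$. For a bounded process $U$, put

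$$m_U(t,x)=g(t,x)E\{U(t)\mid X(t)=x\},\qquad \omega_U(u)=\int_0^1\!\!\int_{\mathbb R}\{m_U(t,x+u)-m_U(t,x)\}^2\,dx\,dt .$$

Thus $m_1=g$, and $m=m_{X'}$ equals $gf$. Take independent copies $(X_1,U_1)$ and $(X_2,U_2)$, and write $D=X_1-X_2$ and $W=U_1U_2$. When $g$ is bounded, the function $\Gamma(y)=\iint m_U(t,x+y)m_U(t,x)\,dx\,dt$ is continuous, and for bounded $\varphi$

$$E\int_0^1\varphi\{D(t)\}W(t)\,dt=\int\varphi(y)\Gamma(y)\,dy,\qquad \omega_U(u)=2\{\Gamma(0)-\Gamma(u)\}. \tag{2}$$

Roughness at scale $u$ is therefore the difference between the weighted times that two curves spend near gap $0$ and near gap $u$.

This suggests the exponent to expect. A pair with relative speed $r$ passes from one gap to the other in time about $u/r$. If velocities are Hölder of order $\gamma$, the speed changes meanwhile by at most a multiple of $(u/r)^\gamma$. The two times should nearly cancel unless $r$ is of order $u^\rho$ or less, where

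$$\rho=\gamma/(1+\gamma).$$

A bounded joint density of level and velocity makes such slow encounters rare. Theorem 1 turns this heuristic into a bound.

## 3. Estimating the components of the equation

### 3·1. *The deterministic component*

Fix an interval of levels $I=[x_1,x_2]$. Let $K$ be a Lipschitz probability density supported on $[-1,1]$. We use the estimator of Verzelen et al. (2012), with $0/0=0$ throughout:

$$\hat f(t,x)=\frac{\sum_{i=1}^nK[\{X_i(t)-x\}/b]\,X_i'(t)}{\sum_{i=1}^nK[\{X_i(t)-x\}/b]}. \tag{3}$$

### 3·2. *The explained fraction of variance*

Let $\mu(t)=E\{X'(t)\mid X(t)\in I\}$, and define

$$\zeta_i=\int_0^1Z_i^2(t)1_{X_i(t)\in I}\,dt,\qquad \zeta_{0i}=\int_0^1\{X_i'(t)-\mu(t)\}^21_{X_i(t)\in I}\,dt .$$

The unexplained and total variances are $V=E(\zeta_1)$ and $V_0=E(\zeta_{01})$, and we set

$$\bar R^2=1-V/V_0 .$$

This is the time average of the coefficient $R^2_{x_1,x_2}(t)$ of Verzelen et al. (2012), with weights proportional to $\mathrm{pr}\{X(t)\in I\}\,\mathrm{var}\{X'(t)\mid X(t)\in I\}$. Any fixed time window can replace $[0,1]$.

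At time $t$, list the subjects with $X_i(t)\in I$ in increasing order of level, breaking ties by index. Let $a_{ij}(t)=1$ if $j$ immediately follows $i$, and $a_{ij}(t)=0$ otherwise. Let $\hat\mu(t)$ be the mean velocity of the listed subjects. Our estimators are

$$\hat V=\frac1{2n}\int_0^1\sum_{i\ne j}a_{ij}(t)\{X_i'(t)-X_j'(t)\}^2dt,\qquad \hat V_0=\frac1n\int_0^1\sum_{i=1}^n\{X_i'(t)-\hat\mu(t)\}^21_{X_i(t)\in I}\,dt, \tag{4}$$

and $\hat R^2=1-\hat V/\hat V_0$. The integrand of $\hat V$ is the successive-difference statistic of von Neumann (1941) and Rice (1984). No bandwidth and no knowledge of $\gamma$ are needed.

## 4. Asymptotic properties

### 4·1. *Assumptions*

Fix $0<\gamma\le1$, $L\ge1$ and $M,c_0>0$. Let $\mathcal P_\gamma$ be the set of laws of $X$ satisfying the following conditions.

**H.1** Almost surely $X$ is differentiable, with $|X'(t)|\le L$ and $|X'(t)-X'(s)|\le L|t-s|^\gamma$ for all $s,t$.

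**H.2** For each $t$, the pair $\{X(t),X'(t)\}$ has a density $p_t\le M$.

**H.3** For each $t$, $g(t,x)\ge c_0$ for almost all $x\in I$.

Conditions H.1 and H.2 imply $g\le2LM$. Given a bounded $g$, H.2 holds whenever the drift has a bounded conditional density. The conditional law of the drift may otherwise depend on $(t,x)$ in any way. We use jointly measurable versions of all densities and conditional means, with $|f|\le L$.

Constants $c,C>0$ depend only on $\gamma,L,M,c_0,I$ and $K$. In the lower bounds we take $I=[0,1]$, $M\ge1/6$, $c_0\le1/12$ and $L\ge L_0$, where $L_0$ is an absolute constant.

### 4·2. *Results*

**Theorem 1.** *Assume H.1 and H.2. Let $U$ be a process with $|U(t)|\le L$ and $|U(t)-U(s)|\le L|t-s|^\gamma$ for all $s,t$. Then $\omega_U(u)\le Cu^\rho$ for all $u>0$. If H.3 also holds, then*

$$\omega_f(u):=\int_0^1\!\!\int_{\{x:\ x,\,x+u\in I\}}\{f(t,x+u)-f(t,x)\}^2\,dx\,dt\le Cu^\rho .$$

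*When $\gamma=1$, both quantities are $o(u^{1/2})$ as $u\to0$ for each fixed law.*

**Theorem 2.** *With $b=n^{-(1+\gamma)/(1+2\gamma)}$, the estimator (3) satisfies*

$$\sup_{\mathcal P_\gamma}E\int_0^1\!\!\int_I(\hat f-f)^2\,dx\,dt\le Cn^{-\gamma/(1+2\gamma)} .$$

*For the lower-bound constants of § 4·1 and all large $n$, every estimator has maximal risk at least $cn^{-\gamma/(1+2\gamma)}$.*

Although (3) uses only the scatterplot at time $t$, pooling over time cannot improve its rate. The lower bound also shows that the exponent in the bound for $\omega_U$ is sharp, since a larger one would give (3) a faster rate.

**Theorem 3.** *(i) The estimators (4) satisfy*

$$\sup_{\mathcal P_\gamma}E\big(|\hat V-V|+|\hat R^2-\bar R^2|\big)\le Cn^{-\gamma/(1+\gamma)} .$$

*(ii) For each fixed law in $\mathcal P_1$,*

$$\hat V=\frac1n\sum_{i=1}^n\zeta_i+o_p(n^{-1/2}), \tag{5}$$

*and $n^{1/2}(\hat R^2-\bar R^2)$ converges in distribution to a centred normal law with variance $\mathrm{var}\{\zeta_1-(1-\bar R^2)\zeta_{01}\}/V_0^2$.*

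The average in (5) is what one would compute if $f$ were known. At a single time, successive differences do not match this benchmark, because products of neighbouring residuals add variance. Here neighbours change so often that these products vanish to first order after integration. If the limiting variance is positive, an asymptotically valid confidence interval follows by splitting the subjects into a fixed number of equal groups and applying Student's interval to the group estimates, as in Ibragimov & Müller (2010).

**Theorem 4.** *For the lower-bound constants of § 4·1 and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ n^{\gamma/(1+\gamma)+\varepsilon}\,\inf_{\tilde R^2}\,\sup_{\mathcal P_\gamma}E|\tilde R^2-\bar R^2|>0,$$

*where the infimum is over all estimators. The same holds for $V$. In particular, neither quantity can be estimated at rate $n^{-1/2}$ over $\mathcal P_\gamma$ when $\gamma<1$.*

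**Corollary 1.** *Fix a law in $\mathcal P_1$. Compute (3), with $b=n^{-2/3}$, and (4) from reconstructions that satisfy, with probability tending to one,*

$$\max_i\|\hat X_i-X_i\|_\infty\le\delta_n,\qquad\max_i\|\hat X_i'-X_i'\|_\infty\le\delta_n' .$$

*If $\delta_n=O(n^{-5/6})$ and $\delta_n'=O(n^{-1/6})$, the integrated squared error of $\hat f$ is $O_p(n^{-1/3})$. If $\delta_n=o(n^{-3/2})$ and $\delta_n'=o(n^{-1/2})$, Theorem 3(ii) remains valid.*

For $N\ge n$ equally spaced measurements with independent sub-Gaussian errors, the usual bounds for local linear smoothing give $\delta_n$ and $\delta_n'$ of orders $(N^{-1}\log N)^{2/5}$ and $(N^{-1}\log N)^{1/5}$. Hence $N\ge n^4$ suffices for both conclusions. We make no claim that this requirement is sharp.

## 5. Nonlinear concurrent model

The argument depends on the motion of the predictor, so the response need not be its derivative. Consider the model $U(t)=f\{t,X(t)\}+Z(t)$ with $E\{Z(t)\mid X(t)\}=0$, and independent observations $(X_i,U_i)$. Replace $X'$ by $U$ throughout § 3.

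**Corollary 2.** *Let $X$ satisfy H.1–H.3 and let $U$ be as in Theorem 1. Suppose that $V_0\ge c_1>0$. Then the bound on $\omega_f$, the upper bound of Theorem 2 and both parts of Theorem 3 hold in the concurrent model, with constants that may also depend on $c_1$.*

## 6. The role of the assumptions

Two examples with straight trajectories and $I=[0,1]$ show the limits of the phenomenon.

First, averaging over time is essential. Let $A$ and $B$ be independent and uniform on $[-3,3]$ and $[-1,1]$. For any measurable $h$ with $|h|\le1/2$, put $X(t)=A+\{h(A)+B\}(t-t_0)$. Shears preserve area, so $p_t\le1/12$. Velocities in $[-1/2,1/2]$ alone give $g\ge1/12$ on $I$. Thus H.1–H.3 hold with $\gamma=1$, yet $f(t_0,\cdot)=h$ is arbitrary.

Second, H.2 cannot be replaced by an upper bound on $g$ and a lower bound on the conditional variance of the drift. Let $X(t)=A+Bt$, where $B=\pm1$ with equal probabilities. Let $A$ have density $1/6$ on $[-3,3]$ given $B=-1$, and any density $h/6$ there with $1/2\le h\le3/2$ given $B=1$. On $I$ the conditional variance is at least $8/9$, but

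$$f(t,x)=\frac{h(x-t)-1}{h(x-t)+1}$$

can be arbitrarily rough at all times.

For paths with a bounded third derivative as well as bounded velocity and acceleration, our upper bounds apply with $\gamma=1$. We do not know the minimax rate for $f$ over that smaller class.

## Appendix

### *Proofs*

**Proof of Theorem 1.** Since $\omega_U\le C$, we may take $u\le1/2$. Put $\eta=u^\rho$. By H.2 and independence, $\{D(t),D'(t)\}$ has a density bounded by $M$. Hence, for every integrable $\Phi$ and $r>0$,

$$E\big[|\Phi\{D(t)\}|\,1_{|D'(t)|\le r}\big]\le2Mr\|\Phi\|_1. \tag{A1}$$

Let $\varphi$ be a smooth, compactly supported probability density, and let $\Phi(y)=\int_{y-u}^y\varphi$. Then $\|\Phi\|_1=u$ and $\|\Phi'\|_1\le2$. By (2),

$$J=E\int_0^1\Phi'(D)W\,dt$$

tends to $\omega_U(u)/2$ as $\varphi$ concentrates at zero. It suffices to prove $|J|\le C\eta$ uniformly in $\varphi$.

Choose a smooth $\chi$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $r_j=2^j\eta$ and $\chi_j(v)=\chi(v/r_j)-\chi(2v/r_j)$. If $j_*$ is the first index with $r_j\ge2L$, then

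$$1=\chi(D'/\eta)+\sum_{j=1}^{j_*}\chi_j(D').$$

By (A1), the first term contributes at most $C\eta$ to $|J|$.

For $1\le j\le j_*$, let $F_j=W\chi_j(D')/D'$, extended as a constant beyond $t=1$. Since $r_j\le4L$, this function is bounded by $C/r_j$ and has Hölder constant at most $C/r_j^2$. Set $\tau_j=u/r_j$, so that $\tau_j^\gamma=2^{-j\gamma}\eta$, and let $\bar F_j(t)=\tau_j^{-1}\int_t^{t+\tau_j}F_j$. Then

$$|\bar F_j|\le Cr_j^{-1},\qquad|F_j-\bar F_j|\le Cr_j^{-2}\tau_j^\gamma,\qquad|\bar F_j'|\le Cr_j^{-2}\tau_j^{\gamma-1}.$$

All three functions vanish at $t$ unless $|D'(t)|\le2r_j+2L\tau_j^\gamma\le Cr_j$. Integration by parts writes the $j$th contribution to $J$ as

$$E\int_0^1\Phi'(D)D'(F_j-\bar F_j)\,dt-E\int_0^1\Phi(D)\bar F_j'\,dt+E\big[\Phi(D)\bar F_j\big]_0^1 .$$

By (A1), these terms are bounded in absolute value by $C\tau_j^\gamma$, by $Cur_j^{-1}\tau_j^{\gamma-1}=C\tau_j^\gamma$ and by $Cu$. Summing gives $|J|\le C\eta+Cu\log(1/u)\le C\eta$.

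Now let $\gamma=1$, so that $u=\eta^2$ and $D'$ and $W$ are Lipschitz. With $k(v)=v/(v^2+\eta^2)$, we have $1=\eta^2/(v^2+\eta^2)+vk(v)$. Inserting this identity and integrating by parts gives

$$J=E\int_0^1\Phi'(D)\frac{\eta^2W}{D'^2+\eta^2}\,dt-E\int_0^1\Phi(D)k'(D')WD''\,dt+O\{u\log(1/u)\}.$$

The remainder contains the boundary terms and the term involving $W'$, each bounded by $Cu\int_{-2L}^{2L}|k|$.

Both $W=U_1U_2$ and $WD''=(U_1X_1'')U_2-U_1(U_2X_2'')$ are linear combinations of products of a bounded process of subject 1 and a bounded process of subject 2. Weighted by one such product and integrated over time, the law of $(D,D')$ has density

$$(y,v)\mapsto\int_0^1\!\!\iint q_t(x+y,w+v)\tilde q_t(x,w)\,dx\,dw\,dt,\qquad|q_t|,|\tilde q_t|\le Cp_t .$$

This is a correlation of square-integrable functions, so it is bounded and continuous. Let $\Gamma_0$ and $\Gamma_1$ be the resulting densities for the weights $W$ and $WD''$. Let $\varphi$ concentrate at zero, and substitute $v=\eta w$ and $y=uz$. We obtain

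$$\frac{\omega_U(u)}{2\eta}=\int\frac{\Gamma_0(0,\eta w)-\Gamma_0(u,\eta w)}{1+w^2}\,dw-\int_0^1\!\!\int\frac{1-w^2}{(1+w^2)^2}\Gamma_1(uz,\eta w)\,dw\,dz+o(1).$$

Both integrals tend to zero by dominated convergence, the second because $\int(1-w^2)(1+w^2)^{-2}dw=0$.

Finally, if $\Delta$ denotes the increment from $x$ to $x+u$, then $g(t,x)\Delta f=\Delta m-f(t,x+u)\Delta g$. Under H.3, therefore, $\omega_f\le C(\omega_{X'}+\omega_1)$. □

**Proof of the upper bound in Theorem 2.** Let $\hat m$ and $\hat g$ be the numerator and denominator of (3), divided by $nb$. We have $|\hat f|\le L$ and

$$g(\hat f-f)=(\hat m-m)-\hat f(\hat g-g). \tag{A2}$$

By Jensen's inequality and Theorem 1, the integrated squared bias of $\hat m$ is at most $\int K(z)\omega_{X'}(b|z|)\,dz\le Cb^\rho$. Its integrated variance is at most $L^2\|K\|_2^2/(nb)$. The same bounds hold for $\hat g$. By H.3 the risk is at most $C\{b^\rho+(nb)^{-1}\}$, and the stated bandwidth is $b=n^{-1/(1+\rho)}$. □

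**Proof of Theorem 3.** We may assume $n\ge8$. At each fixed $t$, ties have probability zero. Write $f_i=f\{t,X_i(t)\}$ and

$$Q_1=\frac1{2n}\sum a_{ij}(f_i-f_j)^2,\quad Q_2=\frac1n\sum a_{ij}(f_i-f_j)(Z_i-Z_j),\quad Q_3=\frac1n\sum a_{ij}Z_iZ_j .$$

Every listed subject except the first and last has two neighbours. Hence

$$\hat V=\frac1n\sum_{i=1}^n\zeta_i+\int_0^1(Q_1+Q_2-Q_3)\,dt+O(n^{-1}), \tag{A3}$$

with a deterministic bound on the remainder.

Two subjects at $x$ and $x+u$ in $I$ are neighbours with probability at most $e^{-c_0(n-2)u}$. As $g$ is bounded,

$$e_n:=E\int_0^1Q_1\,dt\le Cn\int_0^\infty\omega_f(u)e^{-c_0(n-2)u}\,du\le Cn^{-\rho}.$$

When $\gamma=1$, Theorem 1 and dominated convergence give $e_n=o(n^{-1/2})$.

Given the levels at time $t$, the $Z_i(t)$ are independent, centred and bounded. Each subject has at most two neighbours, and the products $Z_iZ_j$ for distinct pairs are uncorrelated. Thus

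$$E\{Q_2^2(t)\}\le Cn^{-1}E\{Q_1(t)\},\qquad E\{Q_3^2(t)\}\le Cn^{-1}. \tag{A4}$$

Since $\rho\le1/2$, it follows that $E|\hat V-V|\le Cn^{-\rho}$.

If $\hat n(t)$ subjects are listed at time $t$, then

$$\hat V_0=\frac1n\sum_{i=1}^n\zeta_{0i}-\int_0^1\frac{\hat n}{n}(\hat\mu-\mu)^2dt, \tag{A5}$$

and the last integral has expectation at most $L^2/n$. On $I$, the conditional density of $X'(t)$ is at most $M/c_0$, so its variance is at least $c_0^2/(12M^2)$. Hence $V_0\ge V\ge c$. The inequality $(a-a')^2\le2(a-\hat\mu)^2+2(a'-\hat\mu)^2$ gives $0\le\hat V\le2\hat V_0$. Part (i) now follows from

$$V_0(\bar R^2-\hat R^2)=(\hat V-V)-(\hat V/\hat V_0)(\hat V_0-V_0). \tag{A6}$$

For (ii), the terms in $Q_1$ and $Q_2$ are already $o_p(n^{-1/2})$, and it remains to improve the bound on $\int Q_3$. Fix times $s,t$ and indices $i\ne j$, $k\ne l$. Suppose that $\{i,j,k,l\}$ has $r$ elements. Consider the open intervals $G=(X_i(s),X_j(s))$ and $G^*=(X_k(t),X_l(t))$, and let $\mathcal E$ be the event that both are nonempty with endpoints in $I$. Let $\pi$ be the conditional probability that a new curve avoids $G$ at time $s$ and $G^*$ at time $t$. On $\mathcal E$,

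$$\pi\le\exp\{-c_0\max(|G|,|G^*|)\}.$$

After the other $n-r$ curves are integrated out, the corresponding term of $n^2E\{Q_3(s)Q_3(t)\}$ is the expectation of

$$1_{\mathcal E}\,\pi^{n-r}Z_i(s)Z_j(s)Z_k(t)Z_l(t)\prod_{a\in\{i,j\}\setminus\{k,l\}}\big(1-1_{X_a(t)\in G^*}\big)\prod_{a\in\{k,l\}\setminus\{i,j\}}\big(1-1_{X_a(s)\in G}\big).$$

Take an index $a$ in the first product. Apart from $Z_a(s)$ and its own factor in that product, this expression depends on curve $a$ only through $X_a(s)$. Since $E\{Z_a(s)\mid X_a(s)\}=0$, the factor can be replaced by $-1_{X_a(t)\in G^*}$ without changing the expectation. The same argument applies successively to every factor of both products.

After these replacements, the expression vanishes unless all $r$ curves lie in the closure of $G$ at time $s$ and in the closure of $G^*$ at time $t$. Relabel these curves $1,\ldots,r$. The term is then bounded in absolute value by

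$$CE\exp\Big[-cn\Big\{|D(t)|+\sum_{a=2}^r|X_a(s)-X_1(s)|\Big\}\Big]\le Cn^{2-r}E\,e^{-cn\{|D(s)|+|D(t)|\}},$$

where we integrated out the curves $a\ge3$ using the bound on $g$. There are at most $Cn^r$ such terms. Consequently

$$E\Big(\int_0^1Q_3\,dt\Big)^2\le CE(J_n^2),\qquad J_n=\int_0^1e^{-cn|D(t)|}dt .$$

Divide $[0,1]$ into $q$ equal intervals. If $|D'|\ge1/q$ throughout one of them, then $D$ is monotone there and its contribution to $J_n$ is at most $Cq/n$. On the other intervals, $|D'|\le(2L+1)/q$. Their total contribution is at most one, and by (A1) it has expectation at most $C/(qn)$. Thus

$$E(J_n^2)\le Cq^4n^{-2}+C(qn)^{-1}.$$

For $q=\lceil n^{1/5}\rceil$ this is $O(n^{-6/5})$, which proves (5). The limit law follows from (5), (A5), (A6) and the central limit theorem. □

**A family of laws for the lower bounds.** Let $1/b$ be a large integer, and put

$$T=1/\lfloor b^{-1/(1+\gamma)}\rfloor,\qquad\eta=b/T .$$

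Then $b^\rho/2\le\eta\le b^\rho\le T^\gamma$. Divide $[0,1]$ into time blocks of length $T$ with centres $t_k$. Call the intervals of levels $[jb,(j+1)b)$ cells.

Fix a smooth $\phi$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$, and put $\lambda(\sigma)=\phi(\sigma)-\sigma\phi'(\sigma)$. Define $\psi$ by letting $y\mapsto y+\psi(y)$ be the inverse of $z\mapsto z+\kappa\sin(2\pi z)/(2\pi)$. Then $\psi$ has period one and vanishes at the integers. Fix $\kappa\in(0,1/2]$ so small that $\|\lambda\|_\infty\|\psi'\|_\infty\le1/2$.

Let $A$ and $B$ be independent and uniform on $[-3,3]$ and $[-1,1]$, and let $\ell(t)=A+Bt$. The density of $\{\ell(t),B\}$ is at most $1/12$, with equality on $[-2,2]\times[-1,1]$. Given $(A,B)$, draw independent Bernoulli variables $\xi_k$ with success probabilities $\theta_k\{\lfloor\ell(t_k)/b\rfloor,B\}$. The functions $\theta_k$ take values in $[0,1/2]$ and are the parameters. On block $k$, with $\tau=t-t_k$, set

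$$X(t)=\ell(t)+\xi_k\,b\,\psi\{\ell(t_k)/b\}\,\phi(\tau/T). \tag{A7}$$

These laws belong to $\mathcal P_\gamma$. The function $X'-B$ is bounded by $C\eta$ and has Lipschitz constant $C\eta/T$, with $C$ absolute. Its Hölder constant is therefore at most $2C\eta T^{-\gamma}\le2C$, which gives H.1. The curves with $\xi_k=0$ alone give $g\ge1/12$ on $I$, which is H.3. For H.2, write $y=\ell(t_k)$, $v=X'(t)$ and $z=X(t)-v\tau$. When $\xi_k=1$,

$$z=y+b\psi(y/b)\lambda(\tau/T),\qquad v=B+\eta\psi(y/b)\phi'(\tau/T). \tag{A8}$$

This triangular map of $(y,B)$ is one-to-one, with Jacobian $dz/dy\in[1/2,3/2]$, and $y\mapsto z$ maps each cell onto itself. The shear $(z,v)\mapsto(z+v\tau,v)$ preserves area. Hence $p_t\le1/6$.

For $|\tau|\le T/4$ and $x\in I$, (A8) gives the exact formula

$$p_t(x,v)=\frac1{12}\big\{1+\kappa\,\theta_k(\lfloor z/b\rfloor,v)\cos(2\pi z/b)\big\}1_{|v|\le1},\qquad z=x-v\tau. \tag{A9}$$

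In both proofs below we reveal $A$, $B$ and all $\xi_k$ for every subject. This can only reduce the minimax risk.

**Proof of the lower bound in Theorem 2.** Take $1/b=\lceil n^{1/(1+\rho)}\rceil$, so that $nb\eta\le1$. Choose $\lfloor1/(2\eta)\rfloor$ disjoint intervals $\mathcal V_l\subset[1/2,1]$ of length $\eta$, with midpoints $v_l$. Put $\theta_k(j,v)=\theta_{kjl}$ for $v\in\mathcal V_l$, and zero for other $v$. Give the $\theta_{kjl}$ independent uniform priors on $\{0,1/2\}$.

Call $(k,j,l)$ empty if no subject has $\ell(t_k)$ in cell $j$ and $B\in\mathcal V_l$. This event has probability at least $1-nb\eta/12\ge1/2$. Under the posterior the parameters remain independent, and those of empty triples remain uniform. Let $\Delta_{kjl}f$ be the change in $f(t,x)$ when $\theta_{kjl}$ moves from $0$ to $1/2$. Bessel's inequality gives

$$\mathrm{var}\{f(t,x)\mid\text{data}\}\ge\frac14\sum_{(k,j,l)\ \text{empty}}\{E(\Delta_{kjl}f\mid\text{data})\}^2. \tag{A10}$$

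Let $|t-t_k|\le T/4$ and $x\in I$. By (A9), $|m|\le\kappa/24$, and so $|f|\le1/4$. If $f^-$ is the value before the change and $g^+$ is the density after it, then

$$g^+\Delta_{kjl}f=\frac\kappa{24}\int_{\mathcal V_l}(v-f^-)\,1_{\lfloor z/b\rfloor=j}\cos(2\pi z/b)\,dv .$$

Suppose that the fractional part of $(x-v_l\tau)/b$ lies in $[7/16,9/16]$. For each $t$ and $l$, this holds on a subset of $I$ of measure $1/8$. Since $\eta|\tau|/b\le1/4$, the values of $z/b$ for $v\in\mathcal V_l$ then share one integer part $j$ and have fractional parts in $[5/16,11/16]$. There the cosine is at most $\cos(5\pi/8)<0$, while $v-f^-\ge1/4$. For this $j$, therefore, $\Delta_{kjl}f\le-c\eta$ whatever the other parameters are.

Take expectations in (A10) and integrate over these $t$ and $x$. The Bayes risk is at least $c\eta^2\lfloor1/(2\eta)\rfloor$, which is of order $\eta\asymp n^{-\gamma/(1+2\gamma)}$. □

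**Proof of Theorem 4.** We use priors with matching moments, following Lepski et al. (1999). As in Shen et al. (2020), they are placed on regions so small that each receives a bounded number of subjects.

Let $\Lambda\ge3$ be an integer, to be fixed later, and take $1/b=\Lambda^2\lceil n^{1+\varepsilon}\rceil$. Join the cells into groups of $\Lambda^2$ by setting $\theta_k(j,v)=\vartheta_{k,\lfloor j/\Lambda^2\rfloor}$. In Steps 1 and 2, implied constants depend neither on $\Lambda$ nor on the parameters.

*Step 1: Reduction to one functional.* Let $t$ be anywhere in block $k$. By (A8), for $|z|\le2$ and $|v|\le1-C\eta$, the density of $(z,v)$ is $\{1+r(z)\}/12$, where $r(z)=\vartheta\,(dy/dz-1)$ and $\vartheta$ is the parameter of the group containing $z$. The density is bounded everywhere and vanishes for $|v|>1+C\eta$. Hence, for $x\in I$,

$$12\,m(t,x)=\int_{-1}^1v\,r(x-v\tau)\,dv+O(\eta).$$

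We have $|r|\le1$, and $r$ integrates to zero over each cell, so it has a primitive bounded by $b$. Integration by parts in $v$, together with $\eta\le b/|\tau|$, gives the first bound below. Integration in $x$ gives the second:

$$|m(t,x)|\le C\min(1,b/|\tau|),\qquad\int_Im(t,x)\,dx=O(\eta). \tag{A11}$$

Next, $|X-\ell|\le Cb$. Replacing $1_{X\in I}$ by $1_{\ell\in I}$ therefore changes $E\int X'^21_{X\in I}\,dt$ by $O(b)$. Write $X'^2=B^2+2B(X-\ell)'+O(\eta^2)$. The set $\{t:\ell(t)\in I\}$ is an interval, so the middle term integrates over it to $O(b)$. Since $b\le4\eta^2$,

$$E\int_0^1X'^21_{X\in I}\,dt=1/18+O(\eta^2).$$

By (A11), $\mu(t)=O(\eta)$, and so $V_0=1/18+O(\eta^2)$. With $\Psi=\int_0^1\int_Im^2/g\,dx\,dt$, we obtain

$$V=1/18-\Psi+O(\eta^2),\qquad\bar R^2=18\Psi+O(\eta^2). \tag{A12}$$

*Step 2: Evaluation of $\Psi$.* Within each block, discard the times with $|\tau|>\Lambda b$ and the levels within $\Lambda b$ of an endpoint of a group. The discarded levels have measure $2/\Lambda$ in $I$. By (A11), the two discarded parts contribute $O(b/\Lambda)$ per block.

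For large $n$, $\Lambda b\le T/4$. On the remaining set, (A9) applies and involves only the parameter $\vartheta$ of the group containing $x$. Put $x=by$ and $\tau=bs$, and let $\alpha(s)=E\cos(2\pi Bs)$ and $\beta(s)=E\{B\sin(2\pi Bs)\}$. Then

$$6g=1+\kappa\vartheta\cos(2\pi y)\alpha(s),\qquad6m=\kappa\vartheta\sin(2\pi y)\beta(s).$$

Define

$$h(\vartheta)=\frac{\kappa^2\vartheta^2}6\int_{\mathbb R}\int_0^1\frac{\sin^2(2\pi y)\,\beta^2(s)}{1+\kappa\vartheta\cos(2\pi y)\alpha(s)}\,dy\,ds .$$

Since $|\beta(s)|\le C/(1+|s|)$, the range $|s|>\Lambda$ contributes $O(1/\Lambda)$ to $h$. The retained levels consist of whole cells. Summing over the $1/T$ blocks therefore yields

$$|\Psi/\eta-\bar h|\le C/\Lambda, \tag{A13}$$

where $\bar h$ is the average of $h(\vartheta_{kj})$ over all blocks $k$ and all groups $j$ in $I$.

*Step 3: Two priors.* Expansion of the denominator gives a power series for $h$ that converges for $|\vartheta|<2$. Its coefficients of all even orders from two onwards are strictly positive. Thus $h$ is not a polynomial on $[0,1/2]$.

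Fix an integer $q>2+2/\varepsilon$. By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1/2]$ annihilates all polynomials of degree at most $q$, but not $h$. Its normalized positive and negative parts give probability measures $\nu_0,\nu_1$ with the same first $q$ moments and

$$\Delta=\int h\,d\nu_1-\int h\,d\nu_0>0 .$$

Now fix $\Lambda$ so that the right side of (A13) is at most $\Delta/8$. Under prior $e\in\{0,1\}$, draw all $\vartheta_{kj}$ independently from $\nu_e$. By the law of large numbers, $\Psi/\eta$ is within $\Delta/4$ of $\int h\,d\nu_e$ with probability tending to one. By (A12), each of $V$ and $\bar R^2$ then concentrates, under the two priors, on two intervals at distance at least $\Delta\eta/4$.

The lines $\ell_1,\ldots,\ell_n$ have the same law under both priors. Given the lines, the likelihood of the Bernoulli variables factorizes over pairs of a block and a group. The factor for $(k,j)$ is a polynomial in $\vartheta_{kj}$, of degree at most the number of subjects with $\ell_i(t_k)$ in group $j$. If none of these numbers exceeds $q$, the two conditional mixture laws are identical.

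Only $O(n^{2+2\varepsilon})$ pairs can be occupied, and each group has length at most $n^{-1-\varepsilon}$. The probability that some pair receives more than $q$ subjects is thus $O(n^{2+2\varepsilon-\varepsilon(q+1)})=o(1)$. The total variation distance between the two mixture laws of the data tends to zero.

Hence any estimator of $V$ or of $\bar R^2$ errs by at least $\Delta\eta/8$, with probability at least $1/2-o(1)$, under one of the priors. Since $\eta\asymp n^{-\rho(1+\varepsilon)}\ge n^{-\rho-\varepsilon}$, the theorem follows. □

**Proof of Corollary 1.** Work on the event where the reconstruction bounds hold. For large $n$, $\delta_n\le b$ and $\delta_n'\le1$. As $K$ is Lipschitz, reconstruction changes $\hat m(t,x)$ and $\hat g(t,x)$ by at most

$$C(\delta_n/b+\delta_n')\,(nb)^{-1}\sum_{i=1}^n1_{|X_i(t)-x|\le2b}.$$

The normalized count has a bounded second moment, and $\delta_n/b+\delta_n'=O(n^{-1/6})$. The first claim follows from (A2), now with $|\hat f|\le L+1$.

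For the second claim, call subject $i$ unstable at time $t$ if $X_i(t)$ is within $2\delta_n$ of another curve or of an endpoint of $I$. The expected number of unstable subjects is at most $Cn^2\delta_n$. Once they are deleted, the true and reconstructed ordered lists coincide. Deleting one subject changes either sum of squares in (4) by at most $C$. Thus reconstruction changes $\hat V$ and $\hat V_0$ by $O_p(n\delta_n+\delta_n')=o_p(n^{-1/2})$. □

**Proof of Corollary 2.** Theorem 1 applies to $m_U=gf$ and to $m_1=g$. Beyond H.1–H.3 and these bounds, the proofs of the upper bounds use only boundedness of the response, the identity $E\{Z(t)\mid X(t)\}=0$, and a lower bound on $V_0$. All three hold here. □
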